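\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rh}{\mathcal{R}^{\mathrm{hom}}}
\newcommand{\Ra}{\mathcal{R}^{\mathrm{all}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Limits of Merging Regions in Safe Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise acting on an agent varies across the state space, a safety filter can learn it region by region and merge the regions that look alike. We determine how much constraint tightening can be saved in this way if the constraint must hold with probability $1-\delta$ at each time, whatever the nominal controller. The cost of a filter is its tightening over $T$ steps in excess of that of a filter that knows the Gaussian noise. This cost is $O(\log T)$ if the regions are known to be identical, and $O(\sqrt{T\log T})$ if they are kept apart. We prove that, if their equality has to be learnt, every safe rule pays $\Omega(T^{2/5})$ when they are in fact identical. Moreover, a rule that pays $T^{\gamma}$ there pays $T^{1-\gamma}$, up to logarithms, in some other environment. We construct rules for unknown means and covariances that attain this trade-off up to logarithms. They cover the whole range $2/5\le\gamma\le1/2$ for two regions, and $5/12\le\gamma\le1/2$ for any fixed number of regions. The exponent $2/5$ arises because the controller can stop visiting a region after seeing its noise.
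\end{abstract}

\section{Introduction}

A safety filter keeps a system inside a safe set by tightening the state constraints and correcting a nominal input accordingly. If the process noise is unknown, the tightening has to be learnt during operation. If the noise also depends on the state, it is natural to partition the state space and learn one model per region. Each region then has only part of the data, so one would like to merge regions whose noise appears to be the same. The difficulty is that the data cannot certify that two regions are identical. In addition, the nominal controller decides which regions are sampled and where the next prediction is needed, and it does so after seeing the noise. In this paper, we ask how much any merging scheme can gain under these conditions.

\paragraph*{Related Work}
Our starting point is the work of Farokhi, Leong, Shames, and Zamani~\cite{FLSZ}. Their filter guarantees safety at each time with probability $1-\delta$, where the probability covers both the past data and the next noise. In~\cite[Sec.~V]{FLSZ}, they learn a mean and a covariance per region and merge regions with close estimates. Their aim is to save memory, but merging also pools the samples that determine the tightening. They do not quantify the possible gain and give no lower bound. Recent work treats optimal regret for the chance-constrained linear quadratic regulator~\cite{HJA} and the limits that safety places on adaptation~\cite{Sal}. We know of no earlier rate for merging.

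In conformal prediction, coverage within groups is studied in~\cite{Vovk,GCC,Duchi}, and similar groups are clustered in~\cite{Ding}, with coverage within a group that depends on the quality of the clustering. These results concern independent or exchangeable data, so no controller selects the groups. Pooling after a preliminary test goes back to~\cite{Ban}. It is classical that unusually good performance at one parameter is paid for nearby~\cite{BL}, and that confidence intervals generally cannot adapt to a submodel~\cite{Low}. Our trade-off is in the spirit of~\cite{BL}. In contrast to~\cite{Low}, a polynomial gain is possible here.

Several ideas in the proofs have precedents. Selection between regions produces a nonsmooth function of the means, as studied in~\cite{HP} and, through Hermite expansions, in~\cite{CL}. Bias due to adaptive sampling and stopping is analysed in~\cite{SRR}, and is corrected by predictable weights in~\cite{DMST}. After division by $\delta$, the conditional risk in our lower bound is an e-process in the sense of~\cite{RRLK}. Integral action is used for calibration in~\cite{ACT}.

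\paragraph*{Contributions}
Let $\Rh$ be the worst-case excess tightening of a rule over environments in which all $K$ regions have the same noise, and let $\Ra$ be the worst case over all environments. Theorems~\ref{thm:lower} and~\ref{thm:trade} show that every safe rule satisfies
\begin{align*}
\Rh&\ge c\min\Big\{K^{4/5}T^{2/5},\sqrt{KT/\log T}\Big\},\\
\Rh\,\Ra&\ge c\,KT/\log T .
\end{align*}
Both bounds hold even if the covariances are known. The main step is Lemma~\ref{lem:stop}. A rule that merges must, on average, add a margin that grows with the difference between the regions. The lemma shows that the option of abandoning a region limits this response to a \emph{cubic} term in the difference, beyond what the rule already pays when there is no difference.

Theorem~\ref{thm:upper} gives safe rules with $\Rh=O(T^\gamma\log^2T)$ and $\Ra=O(T^{1-\gamma}\log^2T)$. They use an integrator to estimate the squared difference between regions in a way that stopping can hardly bias. For two regions, Corollary~\ref{cor:region} then identifies all achievable pairs of exponents. For $K\ge3$, the trade-off is determined for $\gamma\ge5/12$, but we only locate the best exponent of $\Rh$ in $[2/5,5/12]$.

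\paragraph*{Notations}
The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. We fix $\delta\in(0,1/2)$ and define $z>0$ by $\bar\Phi(z)=\delta$. We write $a^+=\max\{a,0\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. The positive constants $c$, $C$, $T_0$ may change from line to line. They depend only on $\delta$ and the bounds in Assumption~\ref{ass}, and in Section~\ref{sec:upper} also on $K$.

\section{Safe Learning with Region-Dependent Uncertainties}

As in~\cite{FLSZ}, the system is
\[
x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad t=1,\dots,T,
\]
with $f$ and $g$ known and the state measured, so that past noises are observed. The state space is partitioned into $K\ge2$ known regions, and $I_t$ is the index of the region containing $x_t$. Given the past and $I_t=i$, the noise $w_t$ has law $\mathcal N(\mu^{(i)},\Sigma^{(i)})$. The collection of these unknown laws is the \emph{environment}. It is \emph{homogeneous} if they coincide. The safety constraint is $H_tx_t\le h_t$, where the $H_t$ are deterministic unit row vectors.

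\begin{assumption}\label{ass}
For known $\nu>0$ and $\sigma\ge1$, we have $|\mu^{(i)}|\le\nu$ and $\sigma^{-1}\le H_t\Sigma^{(i)}H_t^\top\le\sigma$ for all $i$ and $t$.
\end{assumption}

Given a nominal input $\bar u_t$, the filter applies
\begin{equation}\label{eq:filter}
\begin{aligned}
u_t=\argmin_u\ &|u-\bar u_t|\\
\mathrm{s.t.}\ &H_{t+1}(f(x_t)+g(x_t)u)\le h_{t+1}-e_t .
\end{aligned}
\end{equation}
A \emph{rule} specifies each tightening $e_t$ as a measurable function of $I_1,\dots,I_t$ and $w_1,\dots,w_{t-1}$. It may test, pool, or merge in any way. An \emph{itinerary} is any causal mechanism that generates $(I_t)$. A rule is \emph{safe} if
\begin{equation}\label{eq:safe}
\mathbb P\{H_{t+1}w_t>e_t\}\le\delta
\end{equation}
for all $t\le T$, all environments, and all itineraries. If~\eqref{eq:filter} is feasible, this gives the guarantee of~\cite{FLSZ}, namely $\mathbb P\{H_{t+1}x_{t+1}\le h_{t+1}\}\ge1-\delta$.

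\begin{remark}[Realizing the Itineraries]\label{rem:plant}
Take $x_{t+1}=u_t+w_t$ in $\mathbb R^2$, $H_t=[1\ 0]$, noise in the first coordinate only, and regions that are strips in the second coordinate. The first component of $\bar u_t$ can keep the constraint in~\eqref{eq:filter} active. The second chooses $I_{t+1}$ as any function of $w_1,\dots,w_{t-1}$. Our lower bounds use~\eqref{eq:safe} only for such itineraries. They therefore apply to every rule that gives the guarantee of~\cite{FLSZ} for this plant and all nominal controllers.
\end{remark}

At time $t$, let $m_i$ and $s_i$ be the mean and standard deviation of $H_{t+1}w$ in region $i$, and set
\[
a_t:=(e_t-m_{I_t})/s_{I_t},\qquad c_t:=\E\{a_t^+\}-z .
\]
When the constraint is active, $a_t$ is the expected clearance from the boundary in standard deviations. Condition~\eqref{eq:safe} reads $\E\{\bar\Phi(a_t)\}\le\delta$, and a filter that knows the environment uses $a_t=z$. The positive part withholds extra credit for aiming outside the safe set. We define $\Ra$ as the supremum of the \emph{excess tightening} $\sum_{t\le T}c_t$ over itineraries and environments, and $\Rh$ as the same supremum restricted to homogeneous environments.

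\begin{lemma}\label{lem:cost}
Let $\Delta=\delta-\bar\Phi(a_t)$. For a safe rule, $\E\{\Delta\}\ge0$ and $\E\{\Delta+\Delta^2\}\le Cc_t$. In particular, $c_t\ge0$.
\end{lemma}
\begin{proof}
The first claim is~\eqref{eq:safe}. The function $\bar\Phi$ is convex on $[0,\infty)$ with $\bar\Phi''(z)>0$, and $|\Delta|\le\min\{|a_t-z|,1\}$. Hence, for some $c\in(0,1/2]$, we have $\Delta+c\Delta^2\le\varphi(z)(a_t^+-z)$ whenever $a_t\ge0$. The left side is increasing in $a_t$, so this also holds for $a_t<0$. Taking expectations gives the second claim.
\end{proof}

If homogeneity were known, Student's prediction limit on the pooled data would give $c_t=O(1/t)$, for a total of $O(\log T)$. Separate confidence bounds in each region, as in~\eqref{eq:ucb} below, give $O(\sqrt{KT\log T})$. The question is where learnt merging lies between the two.

\section{Lower Bounds for Merging Regions}

In this section, $H_t\equiv H$, $T\ge\max\{K^2,T_0\}$, and the rule is safe. We only use noises $w_k=Y_kH^\top$ with $Y_k$ of unit variance. Region $1$ is called \emph{home}. In the environment $(j,\theta)$, where $j\ge2$, the mean of $Y_k$ is $\theta$ in region $j$ and zero elsewhere. The expectation $\E_0$ refers to $\theta=0$, and $\F_k$ is generated by $Y_1,\dots,Y_k$. Put
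\[
J:=K-1,\quad N:=T/J,\quad\theta_*:=(8N\log T)^{-1/2}.
\]

Fix an even $t\le T$ and a deterministic \emph{plan} $(i_1,\dots,i_{t-1})$ that is at home at all odd times. The plan is \emph{balanced} if each set $\mathcal T_j:=\{k:i_k=j\}$, $j\ge2$, has at most $N$ elements. For a deterministic sequence $\mathbf i$ of $t$ regions, let
\[
\Delta(\mathbf i):=\delta-\bar\Phi\big(e_t(\mathbf i;Y_1,\dots,Y_{t-1})\big).
\]
We define
\begin{align*}
\Delta^j&:=\Delta(i_1,\dots,i_{t-1},j),\qquad X^j:=\E_0\{\Delta^j|\F_{t-2}\},\\
X_k&:=\E_0\{\Delta(i_1,\dots,i_k,1,\dots,1)|\F_k\},
\end{align*}
and $X:=X^1$. Thus $X$ is the unused risk if the plan is completed and ends at home, and $X_k$ is the unused risk if it is abandoned after time $k$. Let
\[
b_j:=\E_0\{\Delta^j+(\Delta^j)^2\},\qquad\zeta_k:=\E_0\{X_k\},
\]
and $\bar\zeta_j:=N^{-1}\sum_{k\in\mathcal T_j}\zeta_k$. By Lemma~\ref{lem:cost}, each $b_j$ and $\zeta_k$ is nonnegative and at most $Cc_t$ for the corresponding deterministic itinerary.

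For a fixed $j\ge2$, let $n_k$ be the number of times in $\mathcal T_j$ up to $k$, and let $S_k$ be the sum of $Y_l$ over these times. The likelihood ratio of $(j,\theta)$ along the plan is $L_k^\theta=\exp(\theta S_k-\theta^2n_k/2)$. We omit the index $k$ when $k=t-2$. The response of the home margin to a change in region $j$ is
\[
\Gamma_j(\theta):=\E_0\{L^\theta X\},
\]
and safety gives $\Gamma_j(\theta)\ge0$ for $|\theta|\le\nu$.

We need two standard facts. First, if the plan is balanced, $|\theta|\le\theta_*$, and $0\le V\le1$, then
\begin{equation}\label{eq:change}
\E_0\{L_k^\theta V\}\le2\E_0\{V\}+T^{-1}.
\end{equation}
Indeed, under $(j,\theta)$ we have $\log L_k^\theta\sim\mathcal N(n_k\theta^2/2,n_k\theta^2)$, so $L_k^\theta>2$ has probability at most $e^{-1/(8N\theta^2)}\le T^{-1}$. Second, the Hermite expansion is
\begin{equation}\label{eq:herm}
L_k^\theta=\sum_{m\ge0}\theta^m\mathsf H_{m,k},\qquad\|\mathsf H_{m,k}\|^2=\frac{n_k^m}{m!}.
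\end{equation}
Its terms are orthogonal in $m$ and are martingales in $k$, with $\mathsf H_{1,k}=S_k$ and $\mathsf H_{2,k}=(S_k^2-n_k)/2$.

\subsection{Choosing a Region}

A controller can move to whichever region currently has the smaller margin. A cheap rule must therefore keep the margins nearly equal, which forces the home margin to react to region $j$.

\begin{lemma}\label{lem:select}
For a balanced plan, $j\ge2$, and $0<\theta\le\theta_*$,
\[
\theta\le C\big(\Gamma_j(\theta)+b_1+b_j+T^{-1}\big).
\]
\end{lemma}
\begin{proof}
Follow the plan and choose $I_t\in\{1,j\}$ according to the smaller of $X$ and $X^j$. Safety gives $\E_0\{\min(X,X^j)\}\ge0$. From the identity
\begin{equation}\label{eq:abs}
|y-y'|=y+y'-2\min(y,y'),
\end{equation}
we get $\E_0|X-X^j|\le b_1+b_j$.

Let $e$ be the tightening that appears in $\Delta^j$. We claim that
\[
\delta-\bar\Phi(e-\theta)\le\Delta^j+C(\Delta^j)^2-c\theta .
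\]
If $|\Delta^j|\le\delta/2$, then $e$ lies in a fixed compact set, so $\bar\Phi(e-\theta)-\bar\Phi(e)\ge c\theta$. Otherwise $C(\Delta^j)^2\ge c\theta$, and the claim follows from monotonicity of $\bar\Phi$.

The left side has nonnegative mean under $(j,\theta)$, by safety of the itinerary that ends in $j$. As $L^\theta$ is $\F_{t-2}$-measurable,
\[
c\theta\le\Gamma_j(\theta)+\E_0\big\{L^\theta\big(|X-X^j|+C(\Delta^j)^2\big)\big\}.
\]
An application of~\eqref{eq:change} completes the proof.
\end{proof}

\subsection{Abandoning a Region}

Let $\mathcal V_j$ be the space of sums $\sum_{k\in\mathcal T_j}V_k$, where $V_k$ is square integrable and $\F_k$-measurable with $\E_0\{V_k|\F_{k-1}\}=0$. These spaces are mutually orthogonal. If $\pi_j$ is the norm of the projection of $X$ on $\mathcal V_j$, then
\begin{equation}\label{eq:bessel}
\sum_{j\ge2}\pi_j^2\le b_1,\qquad|\E_0\{XV\}|\le\pi_j\|V\|\ \ \forall V\in\mathcal V_j .
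\end{equation}
Write $v:=N\theta^2$. By~\eqref{eq:herm} and~\eqref{eq:bessel} alone, $\Gamma_j(\theta)+\Gamma_j(-\theta)\le2b_1+Cv\pi_j$. This would only give a lower bound of order $T^{1/3}$. The option of stopping replaces $v$ by $v^{3/2}$.

\begin{lemma}\label{lem:stop}
For a balanced plan, $j\ge2$, and $1/N\le\theta\le\theta_*$,
\[
\Gamma_j(\theta)+\Gamma_j(-\theta)\le C\big(b_1+\bar\zeta_j+T^{-1}+v^{3/2}\pi_j\big).
\]
\end{lemma}
\begin{proof}
Write $L_k^\pm=L_k^{\pm\theta}$. By~\eqref{eq:herm},
\begin{align}
L_k^+-L_k^-&=2\theta S_k+2\rho_k,\label{eq:odd}\\
L_k^++L_k^-&=2+\theta^2(S_k^2-n_k)+2\rho_k',\label{eq:even}
\end{align}
where $\rho_k,\rho_k'\in\mathcal V_j$ are martingales of norm at most $v^{3/2}$. Define
\begin{align*}
G_k&:=\E_0\{(L_k^++L_k^-)X\},\\
d_k&:=\E_0\big|\E_0\{X(S-S_k)|\F_k\}\big|,
\end{align*}
and $\bar d:=N^{-1}\sum_{k\in\mathcal T_j}d_k$. We must bound $G:=G_{t-2}$. We first bound the $d_k$ by the $G_k$, and then the $G_k$ by the $d_k$.

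\emph{Step 1.} Let $k\in\mathcal T_j$. After observing $Y_k$, the controller can either complete the plan and end at home, or go home for good. As $k$ is even, the two options agree until time $k+1$, so this is possible in Remark~\ref{rem:plant}. Let it take the option with the larger conditional risk under $(j,\pm\theta)$. The noise at home does not depend on $\theta$, so safety gives
\[
\E_0\big\{\min\big(\E_0\{L^\pm X|\F_k\},\,L_k^\pm X_k\big)\big\}\ge0 .
\]
By~\eqref{eq:abs}, this means that
\begin{equation}\label{eq:gap}
\E_0\big|\E_0\{L^\pm X|\F_k\}-L_k^\pm X_k\big|\le\E_0\{L^\pm X+L_k^\pm X_k\}.
\end{equation}
The same argument with $\theta=0$ gives $\E_0|\E_0\{X|\F_k\}-X_k|\le b_1+\zeta_k$. By~\eqref{eq:change}, replacing $X_k$ by $\E_0\{X|\F_k\}$ changes each side of~\eqref{eq:gap} by at most $\epsilon_k:=2(b_1+\zeta_k)+T^{-1}$. Hence
\[
\E_0\big|\E_0\{(L^\pm-L_k^\pm)X|\F_k\}\big|\le\E_0\{(L^\pm+L_k^\pm)X\}+2\epsilon_k .
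\]
We add these two inequalities and use the triangle inequality and~\eqref{eq:odd}. The product of $\rho-\rho_k$ with an $\F_k$-measurable sign lies in $\mathcal V_j$, so $\E_0|\E_0\{(\rho-\rho_k)X|\F_k\}|\le v^{3/2}\pi_j$. We obtain
\begin{equation}\label{eq:step1}
2\theta d_k\le G+G_k+4\epsilon_k+2v^{3/2}\pi_j .
\end{equation}

\emph{Step 2.} In this step, all sums run over $l\in\mathcal T_j$. Let $\eta:=1/(8\theta N)\le1$. Lemma~\ref{lem:track} in the Appendix gives a decomposition $S_k=A_k+B_k$ with $A_k=\sum_{l\le k}\eta_l$, where $\eta_l$ is $\F_l$-measurable, $|\eta_l|\le\eta$, and $\sum_l\E_0\{B_{l-1}^2\}\le24N/\eta^2$. We have
\[
S_k^2-n_k=\sum_{l\le k}(Y_l^2-1+2B_{l-1}Y_l)+2\sum_{l\le k}A_{l-1}Y_l .
\]
The first sum lies in $\mathcal V_j$ and has norm at most $C\sqrt N/\eta$. Summation by parts gives
\[
\sum_{l\le k}A_{l-1}Y_l=\sum_{l\le k}\eta_l(S-S_l)-A_k(S-S_k).
\]
As $|A_k|\le\eta N$, the product of this expression with $X$ has mean at most $\eta N(\bar d+d_k)$. Now use~\eqref{eq:even}, $2\theta^2\eta N=\theta/4$, and $\theta^2\sqrt N/\eta=8v^{3/2}$. For all $k\le t-2$,
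\begin{equation}\label{eq:step2}
G_k\le2b_1+\tfrac14\theta(\bar d+d_k)+Cv^{3/2}\pi_j .
\end{equation}

\emph{Step 3.} Insert~\eqref{eq:step2} into~\eqref{eq:step1}, noting that $d_{t-2}=0$. Sum over $k\in\mathcal T_j$ and divide by $N\ge|\mathcal T_j|$ to get
\[
2\theta\bar d\le\tfrac34\theta\bar d+C\big(b_1+\bar\zeta_j+T^{-1}+v^{3/2}\pi_j\big).
\]
This bounds $\theta\bar d$, and~\eqref{eq:step2} with $k=t-2$ then bounds $G$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $H_t\equiv H$ and $T\ge\max\{K^2,T_0\}$. Every safe rule satisfies
\[
\Rh\ge c\min\Big\{K^{4/5}T^{2/5},\sqrt{KT/\log T}\Big\}.
\]
\end{theorem}
\begin{proof}
Draw $i_2,i_4,\dots$ independently, each equal to $1$ with probability $1/2$ and to any given $j\ge2$ with probability $1/(2J)$. Let the odd entries be $1$, and draw $t$ uniformly from the even times up to $T$. By Chernoff's bound, the plan $(i_1,\dots,i_{t-1})$ is balanced with probability at least $1-J(e/4)^N\ge1/2$. Let $\mathsf E$ denote expectation over these draws, conditioned on balance. With $r:=\Rh/T$, we claim that
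\begin{equation}\label{eq:avg}
\mathsf E\Big\{b_1+\frac1J\sum_{j\ge2}(b_j+\bar\zeta_j)\Big\}\le Cr .
\end{equation}
All terms are nonnegative, so dropping the conditioning costs at most a factor of two. The quantity $b_1/2+\sum_{j\ge2}b_j/(2J)$ is the mean of $b_{i_t}$ given the plan. For each realization of $(i_k)$, the sum of $b_{i_t}$ over $t$ is at most $C\Rh$. Next, $J^{-1}\sum_j\bar\zeta_j\le T^{-1}\sum_{k<t}\zeta_k$. For each $k$, the sum of $\zeta_k$ over $t>k$ is at most $C\Rh$, as it concerns the single itinerary $(i_1,\dots,i_k,1,1,\dots)$. This proves~\eqref{eq:avg}.

Take $\theta=\min\{J^{4/5}T^{-3/5},\theta_*\}$, which is at least $1/N$. Combine Lemmas~\ref{lem:select} and~\ref{lem:stop} using $\Gamma_j(-\theta)\ge0$, and average over $j$ and the plan. By~\eqref{eq:bessel}, \eqref{eq:avg}, and Jensen's inequality,
\[
\theta\le C\big(r+T^{-1}+v^{3/2}\sqrt{r/J}\big).
\]
The term $T^{-1}$ can be absorbed for $T\ge T_0$. Therefore $r\ge c\min\{\theta,J\theta^2/v^3\}$. Finally, $J\theta^2/v^3=J^4/(\theta^4T^3)\ge\theta$, so $\Rh\ge cT\theta$.
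\end{proof}

\begin{remark}[Fine Partitions]
If $K^2\le T\le K^3$, the bound is of order $\sqrt{KT/\log T}$. Over such horizons, merging improves on the $O(\sqrt{KT\log T})$ cost of separate confidence bounds by at most a factor of order $\log T$, even if all regions are identical.
\end{remark}

\subsection{Price of Merging in Other Environments}

\begin{theorem}\label{thm:trade}
Under the conditions of Theorem~\ref{thm:lower}, every safe rule satisfies $\Rh\,\Ra\ge cKT/\log T$.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof and let $\Gamma:=\mathsf E\{J^{-1}\sum_{j\ge2}\Gamma_j\}$. By~\eqref{eq:avg}, $\Gamma(0)\le Cr$. The same averaging in each environment $(j,\theta)$ gives $0\le\Gamma(\theta)\le C\Ra/T$ for $|\theta|\le\nu$. Theorem~\ref{thm:lower} gives $\Ra\ge\Rh\ge1$.

Let $p:=\lceil2\log_2T\rceil$ and $\theta_1:=\sqrt{p/(4eN)}$. For $T\ge T_0$, we have $2\theta_*\le\theta_1\le\nu$. By~\eqref{eq:herm} and $|X|\le1$, the $m$-th Taylor coefficient of $\Gamma$ is at most $(eN/m)^{m/2}$ in modulus. Hence the Taylor polynomial $P$ of degree $p$ satisfies $|\Gamma-P|\le\sum_{m>p}2^{-m}\le T^{-2}$ on $[-\theta_1,\theta_1]$.

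Bernstein's inequality~\cite{BE} states that a polynomial of degree at most $p$ that is bounded by one on $[-1,1]$ has derivative at most $p/\sqrt{1-y^2}$ in modulus at $y\in(-1,1)$. Applying it twice gives, for $|\theta|\le\theta_1/2$,
\[
|P''(\theta)|\le C(p/\theta_1)^2\,\Ra/T\le C\Ra\log T/J .
\]
Use this in $\Gamma(\theta)\le\Gamma(\theta)+\Gamma(-\theta)$, and apply Lemma~\ref{lem:select} and~\eqref{eq:avg}. For a constant $C'$ and all $0<\theta\le\theta_*$,
\[
\theta\le C'\big(r+\theta^2\Ra\log T/J\big).
\]
If $2C'r\le\theta_*$, the choice $\theta=2C'r$ proves the claim. Otherwise, $\Ra\ge\Rh\ge cT\theta_*$, which also proves it.
\end{proof}

\section{Merging with Unknown Mean and Covariance}\label{sec:upper}

The idea of the rule is as follows. Suppose that two regions, sampled $n$ times each, have parameters that differ by $d$. Pooling them causes a bias of order $|d|\le\lambda n|d|^2+1/(4\lambda n)$. We pay the second term directly. For the first, we add $\lambda$ times an estimate of $n|d|^2$. The estimate may be negative, and it must be nearly unbiased under every itinerary.

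Fix $\gamma\in[2/5,1/2]$ if $K=2$, and $\gamma\in[5/12,1/2]$ if $K\ge3$. Set $\Lambda:=200\log T$ and
\begin{gather*}
\lambda:=T^{-\gamma},\quad\ell:=\lceil T^{1-\gamma}\rceil,\quad\kappa:=T^{1-2\gamma},\quad r_0:=T^{3\gamma-1},\\
\alpha_r:=\frac r{r+r_0},\quad\beta_r:=\frac\kappa{r+r_0},\quad\varepsilon_t:=\frac{\Lambda^2T^{\gamma}}{\sqrt{tT}} .
\end{gather*}
Then $1\le\kappa\le r_0$. For $\ell<t\le T$, we have $\Lambda^2T^{\gamma-1}\le\varepsilon_t\le\Lambda^2T^{-1/4}$.

Fix $t$. Let $Y_k:=H_{t+1}w_k$ and $\psi_k:=(\cos(Y_k/\nu),\sin(Y_k/\nu))$. In region $i$, this bounded statistic has mean
\[
\vartheta_i=e^{-s_i^2/(2\nu^2)}\big(\cos(m_i/\nu),\sin(m_i/\nu)\big).
\]
By Assumption~\ref{ass}, we can fix smooth functions $q$ and $s>0$ on $\mathbb R^2$ such that $q(\vartheta_i)=m_i+zs_i$ and $s(\vartheta_i)=s_i$ in every environment. Put $\chi:=\nabla q/s$ and $\xi_k:=\psi_k-\vartheta_{I_k}$. Let $N_i$ be one plus the number of visits to $i$ before $t$. Let $\widehat\vartheta_i$ be the mean of $\psi_k$ over these visits, and let $\widehat\vartheta_{ij}$ be the mean over the $n_{ij}$ visits to $i$ or $j$. Empty means are zero.

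\subsection{Estimating the Squared Difference}

For each pair $i<j$, divide time into consecutive \emph{rounds}. A round ends as soon as it contains at least $\ell$ visits to each of $i$ and $j$. Let $r(k)$ be the round containing $k$. Set $\varsigma_k=1$ on the first $\ell$ visits to $i$ in each round, $\varsigma_k=-1$ on the first $\ell$ visits to $j$, and $\varsigma_k=0$ otherwise. A completed round gives the estimate
\[
Z_r:=\frac1\ell\sum_{k:r(k)=r}\varsigma_k\psi_k
\]
of $d:=\vartheta_i-\vartheta_j$. The pair is \emph{rejected} after the first round $r$ with $|Z_1+\dots+Z_r|>2\sqrt{r\Lambda/\ell}$. No further rounds are then started, and $\varsigma_k=0$ from then on. Let $R=R_{ij}$ be the number of rounds completed before $t$. The pair is \emph{merged} if it is not rejected and $R\ge r_0$.

Starting from $B_0=0$, we run the integrator
\begin{equation}\label{eq:int}
p_r=\beta_{r-1}B_{r-1},\qquad B_r=B_{r-1}+\alpha_rZ_r-p_r ,
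\end{equation}
which keeps $\sum p_r$ close to $\sum\alpha_rZ_r$ at all times. Our estimate is
\[
U_{ij}:=\sum_{k<t}\varsigma_k\ip{p_{r(k)}}{\psi_k-\widehat\vartheta_{ij}} .
\]

Lemma~\ref{lem:event} in the Appendix gives an event $\mathcal E$, of probability at least $1-T^{-3}$, on which the following hold. The sum of $\xi_k$ over any $n$ consecutive visits to a region has norm at most $\sqrt{n\Lambda}$. Also, for every pair and $1\le r\le R$,
\begin{gather}
|Z_1+\dots+Z_r-rd|\le\sqrt{r\Lambda/\ell},\label{eq:Z}\\
|B_r|\le\alpha_r|d|/\beta_r+\alpha_r\sqrt{\Lambda/(\ell\beta_r)} .\label{eq:B}
\end{gather}

\begin{lemma}\label{lem:U}
Let $t>\ell$. For each pair, there are random variables $M_{ij}$ and $D_{ij}\ge0$ with $\E\{M_{ij}\}=0$ and $\lambda^2\E\{M_{ij}^2\}\le C\varepsilon_t$ such that, on $\mathcal E$,
\[
\lambda|U_{ij}-M_{ij}-D_{ij}|\le\tfrac12\lambda D_{ij}+C\varepsilon_t,\qquad D_{ij}\le18\Lambda .
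\]
Moreover, $D_{ij}=0$ if $d=0$, and $D_{ij}\ge R\ell|d|^2/4$ on $\mathcal E$ if the pair is merged.
\end{lemma}
\begin{proof}
Suppose first that $\ell|d|^2>9\Lambda$. On $\mathcal E$, the pair is rejected as soon as its first round is completed. It is thus not merged, and $U_{ij}=0$ because $p_1=0$. We take $M_{ij}=D_{ij}=0$.

Now let $\ell|d|^2\le9\Lambda$. Dropping the subscripts, define
\[
M:=\sum_{k<t}\varsigma_k\ip{p_{r(k)}+\alpha_{r(k)}d}{\xi_k},\quad D:=\ell|d|^2\sum_{r\le R}\alpha_r .
\]
The coefficient of $\xi_k$ is determined before $w_k$ is drawn, so $\E\{M\}=0$. By concavity of $\alpha_r$, we have $D\ge R\alpha_R\ell|d|^2/2$, and $\alpha_R\ge1/2$ for a merged pair. The pair is not rejected before round $R$, so~\eqref{eq:Z} gives $(R-1)\ell|d|^2\le9\Lambda$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:small}
D\le R\ell|d|^2\le18\Lambda .
\end{equation}
From~\eqref{eq:B}, \eqref{eq:small}, and $\alpha_r/r\le\beta_r\le1$, we get for $r\le R$
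\begin{equation}\label{eq:p}
|p_{r+1}|\le C\sqrt{\Lambda/\ell}\,\min\big\{\alpha_r,\sqrt{\alpha_r\beta_r}\big\}.
\end{equation}
Off $\mathcal E$, we use $|p_r|\le2$ from Lemma~\ref{lem:event}. It follows that
\begin{align*}
\E\{M^2\}&\le C\,\E\Big\{\sum_{r\le R+1}\ell(|p_r|^2+|d|^2)\Big\}\\
&\le C\Lambda\Big(1+\sum_{r\le T}\beta_r\Big)\le C\kappa\Lambda^2 .
\end{align*}
This is the required variance bound, as $\lambda^2\kappa=T^{1-4\gamma}\le T^{\gamma-1}$ for $\gamma\ge2/5$.

In a completed round, $\sum\varsigma_k=0$ and $\sum\varsigma_k\vartheta_{I_k}=\ell d$. By~\eqref{eq:int}, $\sum_{r\le R}p_r=\sum_{r\le R}\alpha_rZ_r-B_R$. Writing $\sum'$ for the sum over the unfinished round, we obtain the identity
\begin{align*}
U-M-D={}&-\ell\ip{B_R}{d}-\alpha_{R+1}\ip{d}{\textstyle\sum'\varsigma_k\xi_k}\\
&+\ip{p_{R+1}}{\textstyle\sum'\varsigma_k(\vartheta_{I_k}-\widehat\vartheta_{ij})} .
\end{align*}
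We bound its three terms on $\mathcal E$. Put $\Xi:=\Lambda/\kappa+\sqrt{D\Lambda/\kappa}$.

The first term is at most $C\Xi$ in modulus, by~\eqref{eq:B}, \eqref{eq:small}, and $\alpha_R/\beta_R=R/\kappa$. The second is at most $2\alpha_{R+1}|d|\sqrt{\ell\Lambda}$. This is at most $C\Xi$, because $\alpha_{R+1}\le\alpha_R+1/\kappa$ and $\alpha_R^2\le R\alpha_R/\kappa$. The third vanishes if $R=0$. Otherwise, by~\eqref{eq:p}, it is at most
\[
2\ell|p_{R+1}|\Big(|d|+2\sqrt{\tfrac{\Lambda}{n_{ij}}}\Big)\le C\Xi+C\Lambda\sqrt{\tfrac{\alpha_R\beta_R\ell}{n_{ij}}} .
\]
If $K=2$, then $n_{ij}=t-1$, and $\lambda$ times the last term is at most $C\Lambda T^{3/2-4\gamma}/\sqrt t$. This is at most $C\varepsilon_t$ for $\gamma\ge2/5$. If $K\ge3$, we use $n_{ij}\ge R\ell$ and get $C\lambda\Lambda\sqrt\kappa/r_0=C\Lambda T^{3/2-5\gamma}$. This is at most $C\varepsilon_t$ for $\gamma\ge5/12$. Finally, $C\Xi\le D/2+C'\Lambda/\kappa$ and $\lambda/\kappa=T^{\gamma-1}$.
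\end{proof}

\subsection{Tightening Rule and Safety Bound}

Write $I=I_t$, and let $C_1$ be a sufficiently large constant. For $t\le\ell$, we use the confidence bound
\begin{equation}\label{eq:ucb}
e_t=q(\widehat\vartheta_I)+C_1\sqrt{\Lambda/N_I} .
\end{equation}
For $t>\ell$, let $\omega_j$ be the fraction of the window $\{t-\ell,\dots,t-1\}$ spent in region $j$. If $j\ne I$ is merged with $I$, set $\widetilde\vartheta_j:=\widehat\vartheta_I$ and $W_j:=1/(\lambda\ell R_{Ij})$. Otherwise, set $\widetilde\vartheta_j:=\widehat\vartheta_j$ and $W_j:=\sqrt{\Lambda/\min(N_I,N_j)}$. With $U:=\sum_{i<j}U_{ij}$, the rule is
\begin{subequations}\label{eq:rule}
\begin{align}
e_t&=q(\widehat\vartheta_I)+s(\widehat\vartheta_I)(F+\lambda U)+C_1\Pi_t,\\
F&:=\frac1\ell\sum_{k=t-\ell}^{t-1}\ip{\chi(\widetilde\vartheta_{I_k})}{\psi_k-\widetilde\vartheta_{I_k}},\\
\Pi_t&:=\varepsilon_t+\Lambda/N_I+\sum_{j\ne I}\omega_jW_j .
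\end{align}
\end{subequations}
The term $F$ is a one-step correction computed on a window that the controller cannot influence.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $T\ge T_0$, and let $\gamma$ be as above. The rule~\eqref{eq:ucb}--\eqref{eq:rule} is safe, and
\[
\Rh\le CT^\gamma\log^2T,\qquad\Ra\le CT^{1-\gamma}\log^2T .
\]
\end{theorem}
\begin{proof}
We always have $|a_t|\le CT$, so the complement of $\mathcal E$ contributes $O(T^{-2})$ to both $\E\{\bar\Phi(a_t)\}$ and $c_t$. For $t\le\ell$, we have $T^{-1/2}\le a_t-z\le C\sqrt{\Lambda/N_I}$ on $\mathcal E$. These steps are therefore safe and cost at most $C\sqrt{\Lambda\ell}$ in total. From now on, $t>\ell$.

\emph{Step 1: Expansion.} We work on $\mathcal E$. Let $\eta_j:=\widetilde\vartheta_j-\vartheta_j$ and $\chi_j:=\chi(\vartheta_j)$. Let $\bar\xi_j$ be $\ell^{-1}$ times the sum of $\xi_k$ over the visits to $j$ in the window, so that $|\bar\xi_j|\le\sqrt{\omega_j\Lambda/\ell}$. The martingale sum $M_0:=\sum_j\ip{\chi_j}{\bar\xi_j}$ has mean zero and variance at most $C/\ell$. With $\Theta:=\Lambda/\ell+\sum_j\omega_j|\eta_j|^2$, we have $F^2\le C\Theta$ and
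\[
F=M_0-\sum_j\omega_j\ip{\chi_j}{\eta_j}+O(\Theta).
\]
Expanding $q$ and $s$ around $\vartheta_I$ and using $\sum_j\omega_j=1$ gives
\begin{align*}
a_t-z={}&M_0+\lambda U+C_1\Pi_t/s_I\\
&+\sum_{j\ne I}\omega_j\big(\ip{\chi_I}{\eta_I}-\ip{\chi_j}{\eta_j}\big)\\
&+O\big(|\eta_I|^2+\Theta+\lambda^2U^2\big).
\end{align*}
Here $|\eta_I|^2\le C\Lambda/N_I$. For $j\ne I$, consider
\[
\Upsilon_j:=|\ip{\chi_I}{\eta_I}-\ip{\chi_j}{\eta_j}|+|\eta_j|^2 .
\]
If $j$ is not merged with $I$, then $\Upsilon_j\le C(|\eta_I|+|\eta_j|)\le CW_j$. If it is merged, then $\eta_j=\eta_I\pm d$, so $\Upsilon_j\le C(|d|+|\eta_I|^2)$. In that case, Lemma~\ref{lem:U} and Young's inequality give
\[
C\omega_j|d|\le\lambda D_{Ij}/4+C'\omega_jW_j .
\]
Set $M:=M_0+\lambda\sum M_{ij}$, $D:=\lambda\sum D_{ij}$, and $V:=\lambda^2\sum M_{ij}^2$. By Lemma~\ref{lem:U}, $\E\{M\}=0$ and $\E\{M^2+V\}\le C\varepsilon_t$. Also, $\lambda^2U^2\le C(V+\varepsilon_t)$ on $\mathcal E$, as $\lambda^2\Lambda^2\le\varepsilon_t$. Altogether, on $\mathcal E$,
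\begin{equation}\label{eq:key}
\Big|a_t-z-M-D-\frac{C_1\Pi_t}{s_I}\Big|\le\frac34D+C_2(\Pi_t+V),
\end{equation}
where $C_2$ does not depend on $C_1$.

\emph{Step 2: Safety.} Let $C_3:=C_1/\sqrt\sigma-C_2>0$. By~\eqref{eq:key}, $a_t\ge z+M+C_3\varepsilon_t-C_2V$ on $\mathcal E$. As $|\bar\Phi'|$ and $|\bar\Phi''|$ are at most one,
\begin{align*}
\E\{\bar\Phi(a_t)\}&\le\E\{\bar\Phi(z+M+C_3\varepsilon_t)+C_2V\}+T^{-3}\\
&\le\delta-\varphi(z)C_3\varepsilon_t+C_3^2\varepsilon_t^2+C_4\varepsilon_t ,
\end{align*}
where $C_4$ does not depend on $C_1$. This is at most $\delta$ if we choose first $C_1$ and then $T_0$ large enough.

\emph{Step 3: Cost.} The quantity $z+M+M^2/(4z)$ is nonnegative and is thus at least $(z+M)^+$. Hence~\eqref{eq:key} gives
\[
c_t\le C\,\E\{(\Pi_t+D)\mathbf 1_{\mathcal E}\}+C\varepsilon_t .
\]
We have $\sum_t(\varepsilon_t+\Lambda/N_{I_t})\le C\Lambda^2T^\gamma$. By Lemma~\ref{lem:count} in the Appendix, the terms $\omega_jW_j$ of merged pairs sum to at most $C\log T/\lambda$.

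In a homogeneous environment, $D=0$, and no pair is rejected on $\mathcal E$. A pair that is not merged has then completed fewer than $r_0$ rounds. By Lemma~\ref{lem:count}, the remaining terms sum to at most $C\sqrt{\Lambda\ell r_0}\le C\sqrt\Lambda\,T^\gamma$. This proves the bound on $\Rh$.

In general, a pair has at most $T/\ell$ rounds, so these terms sum to at most $C\sqrt{\Lambda T}$. In addition, $D\le C\lambda\Lambda$ contributes $C\Lambda T^{1-\gamma}$. As $\gamma\le1/2$, the bound on $\Ra$ follows.
\end{proof}

\begin{corollary}\label{cor:region}
Let $K=2$ and $H_t\equiv H$. Safe rules with $\Rh\le T^{\gamma_0+o(1)}$ and $\Ra\le T^{\gamma_1+o(1)}$ exist if and only if
\[
\gamma_0\ge2/5,\qquad\gamma_1\ge1/2,\qquad\gamma_0+\gamma_1\ge1 .
\]
\end{corollary}
\begin{proof}
Necessity follows from Theorems~\ref{thm:lower} and~\ref{thm:trade} and $\Ra\ge\Rh$. For sufficiency, use Theorem~\ref{thm:upper} with $\gamma=\min\{\gamma_0,1/2\}$.
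\end{proof}

\begin{remark}[Type of Guarantee]
The rule relies on the probability in~\eqref{eq:safe} being taken over the past data too, as it is in~\cite{FLSZ}. Its risk conditioned on the data fluctuates on both sides of $\delta$. The lower bounds apply to every notion of safety that implies~\eqref{eq:safe}.
\end{remark}

\section{Conclusions}

We studied how much tightening a safety filter can save by learning that regions have the same noise. For two regions, the optimal excess tightening is $T^{2/5}$ up to logarithms. This is polynomially less than the cost of keeping the regions apart, and far more than the cost when they are known to be equal. Any polynomial saving is offset by a loss of the same factor in another environment.

Some questions remain. For three or more regions, the optimal exponent lies between $2/5$ and $5/12$. The gap comes from the unfinished round in Lemma~\ref{lem:U} when both regions of a pair are abandoned. The sharp dependence on $K$ is also open. Finally, our rule treats a single constraint, its constants are not optimized, and it does not reduce memory, which was the motivation for merging in~\cite{FLSZ}.

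\appendix

\subsection{Tracking a Random Walk at Bounded Speed}

\begin{lemma}\label{lem:track}
Let $S_l=Y_1+\dots+Y_l$ be a standard Gaussian random walk and let $0<\eta\le1$. There is an adapted sequence with $|\eta_l|\le\eta$ such that $B_l:=S_l-\eta_1-\dots-\eta_l$ satisfies $\sum_{l=1}^n\E\{B_{l-1}^2\}\le24n/\eta^2$ for all $n$.
\end{lemma}
\begin{proof}
Let $\eta_l$ be $B_{l-1}+Y_l$ clipped to $[-\eta,\eta]$. With $y=|B_{l-1}+Y_l|$, we have $|B_l|^3=((y-\eta)^+)^3\le y^3-\eta y^2+1$. Conditioned on $B_{l-1}=b$, we have $\E\{y^2\}\ge b^2$, and Taylor's theorem gives $\E\{y^3\}\le|b|^3+3|b|+6$. The conditional mean of $|B_l|^3-|b|^3$ is therefore at most
\[
3|b|+7-\eta b^2\le12/\eta-\eta b^2/2 .
\]
Summing over $l$, with $B_0=0$, gives the result.
\end{proof}

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:event}
For $T\ge T_0$, the event $\mathcal E$ of Section~\ref{sec:upper} has probability at least $1-T^{-3}$. Also, $|p_r|\le2$ always.
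\end{lemma}
\begin{proof}
By~\eqref{eq:int}, $B_r=\sum_{l\le r}c_{l,r}\alpha_lZ_l$ with $c_{l,r}=\prod_{u=l}^{r-1}(1-\beta_u)\in[0,1]$. As $\beta_r$ is decreasing, induction gives $\sum_lc_{l,r}\le1/\beta_r$. This implies $|p_{r+1}|\le2$ and accounts for the first term in~\eqref{eq:B}.

What remains are bounds on sums $\sum_{k<t}y_k\xi_k$ with predictable scalar weights such that $\sum y_k^2\le v$ for a deterministic $v$. For the first $n$ visits to a region after a given time, $v=n$. For~\eqref{eq:Z}, $v=2r/\ell$. For~\eqref{eq:B}, $v=2\alpha_r^2/(\ell\beta_r)$. Hoeffding's exponential supermartingale, applied to each coordinate, shows that such a sum exceeds $\sqrt{\Lambda v/2}$ in norm with probability at most $4e^{-\Lambda/32}$. There are at most $3K^2T^2$ sums, and a union bound completes the proof.
\end{proof}

\subsection{Counting Mixed Windows}

Fix a pair $i<j$ and form its rounds without any rejection, so that they depend only on $(I_k)$. Let $\bar R_t$ be the number of rounds completed before $t$. This equals $R_{ij}$ if the pair is not rejected. For $t>\ell$, let $\Omega_t$ be $\omega_j$ if $I_t=i$, $\omega_i$ if $I_t=j$, and zero otherwise.

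\begin{lemma}\label{lem:count}
For every sequence $(I_k)$ and every $\bar r\ge1$,
\[
\sum_{t:\bar R_t\ge1}\frac{\Omega_t}{\ell\bar R_t}\le C\log T,\quad
\sum_{t:\bar R_t\le\bar r}\frac{\Omega_t}{\sqrt{\min(N_i,N_j)}}\le C\sqrt{\ell\bar r}.
\]
\end{lemma}
\begin{proof}
In any round, one of the two regions, say $j$, is visited at most $\ell$ times. These times contribute at most $\ell$ to $\sum\Omega_t$. The windows of the other times in the round contain at most $2\ell$ distinct visits to $j$, and each visit lies in at most $\ell$ windows. Hence $\sum\Omega_t\le3\ell$ over each round. This gives the first bound. As $\min(N_i,N_j)\ge\ell\bar R_t$, it also gives the second for the times with $\bar R_t\ge1$.

If $\bar R_t=0$, the less visited region, say $j$, has $N_j\le\ell$. If $I_t=j$, we charge the summand to the current visit. Otherwise, we split it equally among the visits to $j$ in the window. The $u$-th visit to a region is charged at most $2/\sqrt u$ in total, and only if $u\le\ell$. These times thus contribute at most $8\sqrt\ell$.
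\end{proof}

\end{document}
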